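# Sampling from cut quantum circuits at the fourth root of the quasi-probability overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuit knitting runs a wide quantum circuit on a narrow device. Its quasi-probability protocols return expectation values with an overhead $\gamma^2$, which is of order $4^k$ for $k$ cut CNOT gates. Weak distillation turns them into samplers, at a further cost that can be exponential in the number of qubits. We show that a circuit cut into two fragments can be sampled with only $\sqrt\gamma$ runs of the fragments, up to factors polynomial in the number $k$ of cut gates and in the inverse error $1/\epsilon$. The device must hold one fragment and $O(\log(\gamma k/\epsilon))$ spare qubits, and it must run the fragments coherently, forward and backward. With many fragments, and spare qubits for each, the exponential cost of a fragment depends only on its own boundary. We also prove two lower bounds for black-box samplers that have at most $2n-40k$ qubits for two $n$-qubit fragments joined by $k$ CNOT gates. If these qubits are the entire memory and each fragment's outcome is written in order on a write-only tape, $\Omega(2^{k/2})$ runs are necessary, so our exponent is optimal in that model. If classical memory is free, $\Omega(2^{k/8})$ runs are still necessary.

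---

Qubits are likely to remain scarce even after they become reliable. Circuit knitting [1–3] responds by cutting a wide circuit into fragments that fit on the available device. The gates joining the fragments are replaced by a signed mixture of local operations. An expectation value is then recovered with a sampling overhead $\gamma^2$, where $\gamma$ is the absolute sum of the coefficients. Optimal decompositions are known for two-qubit gates [4–6]. For $k$ CNOT gates between two fragments they give $\gamma=2^{k+1}-1$.

This approach has two limitations. The first is that it does not produce samples. Outcomes that can be checked classically can still be found [7], but faithful sampling is efficient only for concentrated distributions [8]. Onishi, Hahn and Takagi [9] asked how quasi-probability protocols can be lifted to weak simulation, and at what cost. Their weak distillation protocol uses rejection sampling. Its cost bound has the form $\gamma^2 2^H$ for large $\gamma$, where $H$ is a Rényi entropy that can be as large as the number of qubits.

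The second limitation is the exponential growth in the number of cuts. It can be reduced for special circuit graphs and product observables [2,10], but the true cost of a general cut has remained unknown. The lower bounds we know of apply to quasi-probability decompositions and related cutting rules [7,10,11], or rest on complexity assumptions [12].

In this work we determine the cost of sampling across a cut for devices of bounded total memory. We give a protocol whose cost is the fourth root of the quasi-probability overhead, with no entropy factor. For $k$ CNOT gates this is $2^{k/2}$ in place of $4^k2^H$. The protocol needs a few spare qubits and coherent access to the fragments and their inverses. We prove a matching black-box lower bound when all memory is counted and the output is write-only, and a weaker exponential bound when only qubits are counted.

The protocol compresses an idle fragment into the spare qubits and restores it when it is needed again. The underlying observation, that a party who has exchanged few qubits occupies a small subspace, is due to Yao and Kremer [13]. Small effective descriptions of subsystems also appear in variational hybrid tensor networks [14]. We implement the compression with singular vector transformation [15] and shorten the stored data with the sparsification idea of Ref. [16].

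***Preliminaries.—*** A *cut circuit* has $m$ fragments of at most $n$ qubits each, all starting in $|0\rangle$. It consists of arbitrary unitaries inside the fragments and $K$ two-qubit *cut gates* between fragments. Fragment $j$ is touched by $k_j\ge1$ cut gates, which divide its evolution into local unitaries $U_{j,0},\dots,U_{j,k_j}$. A *run* of the fragment is one pass through these unitaries, or through an initial segment of them, forward or backward.

All qubits are finally measured in the computational basis. *Weak simulation with error $\epsilon$* means producing a sample whose distribution is within total variation distance $\epsilon$ of the true one.

After single-qubit gates are absorbed into the local unitaries, every cut gate has the form [17]

$$g=\sum_{a=0}^3 c_{g,a}\,\sigma_a\otimes\sigma_a, \tag{1}$$

where $\sigma_a$ are the Pauli operators. We define

$$\kappa_g=\sum_a|c_{g,a}|,\qquad \kappa_j=\prod_{g\text{ touches }j}\kappa_g,\qquad \kappa=\prod_g\kappa_g. \tag{2}$$

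Always $1\le\kappa_g\le2$. A SWAP gate has $\kappa_g=2$. A CNOT gate has $\kappa_g=\sqrt2$, and we treat it as interchangeable with CZ. For two fragments, the optimal joint quasi-probability decomposition of the cut gates has $\gamma=2\kappa^2-1$ [5], so its overhead is of order $\kappa^4$.

***Weak simulation of cut circuits.—*** We begin with an elementary baseline, which combines a linear combination of unitaries [18] with qubit reuse [19].

**Proposition 1.** *Any cut circuit can be sampled exactly on $n+2K$ qubits, with an expected number $\kappa^2$ of forward runs of each fragment.*

The proof is in Sec. 2 of the Supplemental Material. The protocol keeps the indices $a$ of Eq. (1) in superposition, runs and measures the fragments one after another, and postselects on the indices.

One would like to speed up this postselection by amplitude amplification. That requires undoing all the fragments, but they were measured precisely to make room for each other. In addition, every fragment pays for every cut gate in the circuit. Our main result removes both problems.

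**Theorem 2.** *Let $0<\epsilon<1/2$, and suppose that the local unitaries can be applied coherently, forward and backward.*

*(a) Any cut circuit can be weakly simulated with error $\epsilon$ on $n+O\big(\sum_j\log(K\kappa_j/\epsilon)\big)$ qubits, using*

$$N_j=O\!\left(\kappa_j\,\frac{k_jK}{\epsilon}\log\frac K\epsilon\right) \tag{3}$$

*runs of fragment $j$. The protocol is a single randomly chosen circuit that measures each fragment once.*

*(b) If all cut gates are CNOT gates, and outcomes may be held in classical memory and discarded, then $n+O(K)$ qubits suffice, with an expected number of runs*

$$N_j=O\!\left(\sqrt m\;2^{k_j/2}\log\frac K\epsilon\right). \tag{4}$$

The protocol and proof are in Secs. 3 and 4 of the Supplemental Material. No controlled versions of the local unitaries are needed, and each run is accompanied by only polynomially many further gates.

To see the idea, expand the cut gates that have touched fragment $j$ so far. Up to a small error, the global state is

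$$\frac{\kappa'}M\sum_{i=1}^M|a_i\rangle|\varphi_i\rangle=(\Lambda\otimes I)|\Gamma\rangle,\qquad \Lambda=\frac1{\sqrt M}\sum_i|a_i\rangle\langle i|. \tag{5}$$

Here $|a_i\rangle$ is the state of the fragment with some Pauli operators inserted, and $\|\Gamma\|=\kappa'=O(\kappa_j)$. Singular values of $\Lambda$ far below $1/\kappa_j$ therefore carry almost none of the state, whatever the other fragments have done.

One run of the fragment implements $\Lambda$ as a block of a unitary. About $\kappa_j$ runs then map its relevant left singular vectors to the right singular vectors, which live on $\log_2M$ qubits. This operation is unitary. It frees the $n$ qubits of the fragment and preserves its entanglement with the rest.

For two fragments, Eq. (3) is $\sqrt\gamma$ up to polynomial factors. Even a quadratic speedup of the quasi-probability estimator would reach only $\gamma$. There is no conflict with the optimality of $\gamma$, because our spare qubits carry entanglement from one fragment to another. The price is depth: all runs belong to one coherent computation, so the protocol suits a fault-tolerant device of limited width.

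***Lower bounds.—*** Consider two $n$-qubit fragments joined by one layer of $k\ge1$ CNOT gates. A *black-box sampler* has $S\ge n$ qubits and makes $T$ queries to the local unitaries, their inverses, or controlled versions of either. Between queries it may apply arbitrary operations and measurements. It must achieve error $1/4$ for every choice of the local unitaries. Each fragment now has only two local unitaries, so a run costs at most two queries.

We first use the standard convention for time–space trade-offs [20]. The $S$ qubits are the entire memory, although the operations may depend on the time step and on a free random seed. The outcome of each fragment is written from left to right on its own write-only tape. The sampler may interleave the two tapes adaptively.

**Theorem 3.** *In this model, every black-box sampler with $S\le2n-40k$ makes $T>2^{k/2}/200$ queries.*

The protocol of Theorem 2(a) fits this model. The optimal cost is thus $2^{k/2}$, up to a polynomial in $k$, throughout the range $n+O(k)\le S\le2n-40k$. Further memory does not improve the exponent until it nearly holds both fragments.

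The proof is in Sec. 5 of the Supplemental Material. Its main difficulty is that a CNOT gate can signal in either direction, and a sampler that knows the direction can run the sender first. We construct circuits in which the direction is hidden.

In practice classical memory is cheap. An exponential bound survives when it is not counted.

**Theorem 4.** *Let $k$ be even. Every black-box sampler with $S\le2n-40k$ qubits makes $T>2^{k/8}/10$ queries, even with unlimited classical memory and no restriction on when it produces its output.*

The proof is in Sec. 6 of the Supplemental Material.

***Applications.—*** Take two fragments joined by 30 CNOT gates. The optimal quasi-probability overhead for an expectation value is about $5\times10^{18}$. The exponential factor in Eq. (4), which pays for a faithful sample, is about $3\times10^4$.

The gain is exponential when there are many fragments. Suppose each of $m$ fragments is touched by at most $k$ CNOT gates, on an arbitrary interaction graph. Theorem 2(b) uses $n+O(mk)$ qubits and $O(m^{3/2}2^{k/2}\log(mk/\epsilon))$ runs in total. For example, let $k=O(\log n)$ and $m=n/\log n$, with fragments of polynomial size. Then a circuit on $n^2/\log n$ qubits is sampled on $O(n)$ qubits in expected polynomial time.

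Theorem 2(a) also covers clustered Hamiltonian simulation [2,6]. Let the clusters be coupled by two-qubit Pauli terms, of total strength $\lambda_j$ on cluster $j$. A product formula for time $t$ has $\kappa_j\le e^{\lambda_jt}$, since $|\cos x|+|\sin x|\le e^{|x|}$. It can be sampled with $e^{\lambda_jt}\,\mathrm{poly}(K/\epsilon)$ runs and $O(\lambda_jt+\log(K/\epsilon))$ spare qubits for cluster $j$. For two clusters, the quasi-probability overhead of the same gates grows as $e^{4\lambda t}$.

***Conclusions.—*** A few spare qubits and coherent access to the fragments turn circuit knitting into a sampling method, and reduce its overhead from $\gamma^2$ to $\sqrt\gamma$. For CNOT cuts, this exponent is optimal among black-box samplers with bounded total memory and write-only output.

When classical memory is free, our bounds leave a gap between $2^{k/8}$ and $2^{k/2}$. Our lower bounds also do not address expectation values or weakly entangling gates. Finally, we do not know whether $\kappa^2$ is optimal for two fragments that cannot be run backward.

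---

# Supplemental Material

## 1. List of symbols

| Symbol | Meaning |
|---|---|
| $n$, $m$ | Qubits per fragment, number of fragments |
| $K$, $k_j$ | Number of cut gates in total, and on fragment $j$ |
| $\kappa_g$, $\kappa_j$, $\kappa$ | Coefficient norms of Eq. (2) |
| $S$, $T$ | Qubits and queries of a black-box sampler |
| $\lVert\cdot\rVert$ | Euclidean norm or operator norm |
| $\lVert\xi\rVert_{\mathbb E}$ | $(\mathbb E\lVert\xi\rVert^2)^{1/2}$ for a random vector $\xi$ |

## 2. Proof of Proposition 1

For each cut gate $g$, prepare a two-qubit index register in the state $\sum_a\sqrt{|c_{g,a}|/\kappa_g}\,|a\rangle$. Run the fragments one at a time, replacing each cut gate by $\sigma_a$ controlled on its index register. Measure and reset the $n$ qubits after each fragment. Finally, multiply $|a\rangle$ by the phase of $c_{g,a}$, and accept if every index register is found in its initial state.

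By Eq. (1), the amplitude for outcome $x$ together with acceptance is $\langle x|\psi\rangle/\kappa$, where $|\psi\rangle$ is the output of the circuit. An attempt is therefore accepted with probability $\kappa^{-2}$, and an accepted outcome has the exact distribution. ∎

## 3. Storing a fragment

### 3.1 Singular vector transformation

**Lemma 5** (Ref. [15], Theorem 26 of the arXiv version). *Let $W$ be a unitary and $\Pi,\tilde\Pi$ projectors, with singular value decomposition $\tilde\Pi W\Pi=\sum_is_i|l_i\rangle\langle r_i|$. Let $0<\theta\le1$, $0<\eta<1/2$, and $V=\sum_{s_i\ge\theta}|l_i\rangle\langle r_i|$. There is a unitary $W_\theta$ such that*

$$\|(W_\theta-V)\xi\|\le\eta\|\xi\|\quad\text{for all }\xi\in\mathrm{span}\{|r_i\rangle:s_i\ge\theta\}.$$

*It uses one ancilla qubit and $O(\theta^{-1}\log(1/\eta))$ applications of $W$, $W^\dagger$, single-qubit gates, and NOT gates controlled on $\Pi$ or $\tilde\Pi$.*

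The cited theorem bounds the block of $W_\theta-V$ between the two singular subspaces by $\varepsilon$. Unitarity gives the form above with $\eta=\sqrt{2\varepsilon}$. The same bound then holds for $W_\theta^\dagger-V^\dagger$ on the span of the corresponding $|l_i\rangle$, and in the presence of a reference system.

### 3.2 The protocol

The device has a work register $\mathsf X$ of $n$ qubits, a storage register $\mathsf S_j$ for each fragment, and one mediator qubit. To *store* fragment $j$ is to move it from $\mathsf X$ to $\mathsf S_j$ by a unitary defined below. To *load* it is to apply the inverse of its latest store. The first load of a fragment does nothing.

Process the cut gates in time order. For a gate between fragments $i$ and $j$, do the following.

1. Load $i$, apply its next local unitary, swap the qubit on which the gate acts with the mediator, and store $i$.
2. Load $j$, apply its next local unitary, apply the gate to the mediator and the qubit of $j$, and store $j$.
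3. Load $i$, undo the swap, and store $i$.

At the end, load each fragment in turn, apply its last local unitary, measure it, and reset $\mathsf X$. There are at most $6K+m\le8K$ loads and stores. At most $4k_j+1$ of them concern fragment $j$.

We now define a store. Let $|\psi\rangle$ be the state that the same gates would have produced so far on a device holding all fragments and the mediator. Fragment $j$ has been coupled to the outside by $t$ gates $g_1,\dots,g_t$. These are its first $t$ cut gates, except that $g_t$ is a SWAP after step 1. Expanding them by Eq. (1) gives

$$|\psi\rangle=\kappa'\sum_{\tau\in\{0,1,2,3\}^t}w_\tau|a_\tau\rangle|\varphi_\tau\rangle,\qquad |a_\tau\rangle=\sigma_{\tau_t}U_{j,t-1}\cdots\sigma_{\tau_1}U_{j,0}|0\rangle. \tag{S1}$$

Here $\kappa'=\prod_s\kappa_{g_s}\le2\kappa_j$, and $w_\tau=\prod_s|c_{g_s,\tau_s}|/\kappa_{g_s}$ is a product probability distribution. The $|\varphi_\tau\rangle$ are unit vectors on the remaining systems, and they absorb the phases.

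Choose a threshold $\theta$ and a list $\tau^{(0)},\dots,\tau^{(M-1)}$, where $M$ is a power of two. Let $W$ first run the fragment on $\mathsf X$, with the Pauli operators of $\tau^{(i)}$ controlled on the value $i$ in $\mathsf S_j$. Then let it apply Hadamard gates to the $\log_2M$ qubits holding $i$. We have

$$\langle0|_{\mathsf S_j}W|0\rangle_{\mathsf X}=\Lambda:=M^{-1/2}\sum_i|a_{\tau^{(i)}}\rangle\langle i|.$$

Apply Lemma 5 with $\Pi=|0\rangle\langle0|_{\mathsf X}$ and $\tilde\Pi=|0\rangle\langle0|_{\mathsf S_j}$. The store is $W_\theta^\dagger$. It costs $O(\theta^{-1}\log(1/\eta))$ runs.

### 3.3 Accumulation of errors

For a given store, let $P_<$ project onto the orthogonal complement of the left singular vectors of $\Lambda$ with singular value at least $\theta$. Assign the error $\eta+2\|P_<\psi\|$ to this store and to the matching load.

**Lemma 6.** *The total variation error of the protocol is at most the sum of the assigned errors.*

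*Proof.* Define a reference process with an additional fictitious register $\mathsf Y_j$ for each fragment. Its store is an isometry that leaves $\mathsf X$ exactly in $|0\rangle$. It maps each left singular vector above the threshold to the corresponding right singular vector in $\mathsf S_j$, leaving $\mathsf Y_j$ in $|0\rangle$. It maps the range of $P_<$ isometrically to states of $\mathsf Y_j$ orthogonal to $|0\rangle$. Its load inverts this isometry. The reference process reproduces the circuit exactly.

On the reference state before a store, the actual and reference stores differ by at most $\eta$ on the component $(I-P_<)\psi$, by Lemma 5. They differ by at most $2\|P_<\psi\|$ on the remaining component. Until the matching load, the reference process does not touch $\mathsf S_j\mathsf Y_j$. The same bound therefore holds for the load.

Model each measurement and reset as moving $\mathsf X$ to a fresh output register. All actual steps are then isometries, so the errors add by the triangle inequality. The Euclidean distance between the final states bounds the total variation distance. ∎

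## 4. Proof of Theorem 2

*Part (a).* For fragment $j$, let $M$ be the smallest power of two that is at least $(200K\kappa_j/\epsilon)^2$. Set $\theta=M^{-1/2}$ and $\eta=\epsilon/(16K)$.

We choose the list by pairwise independent sampling from $w$. For each $s\le t$, draw an independent uniformly random affine map $f_s$ of the field with $M$ elements, allowing slope zero. Divide the field into four intervals whose sizes differ from $M|c_{g_s,a}|/\kappa_{g_s}$ by at most one. Let $\tau_s^{(i)}$ be the index of the interval containing $f_s(i)$. This value can be computed and uncomputed with $O(\log M)$ scratch qubits and $\mathrm{poly}(\log M)$ gates.

The strings $\tau^{(i)}$ are pairwise independent, and each has a distribution within $\ell_1$ distance $4K/M$ of $w$. Define

$$|\psi_M\rangle=\frac{\kappa'}M\sum_i|a_{\tau^{(i)}}\rangle|\varphi_{\tau^{(i)}}\rangle.$$

By Eq. (S1), $\|\mathbb E\psi_M-\psi\|\le4K\kappa'/M\le\kappa'/\sqrt M$. Pairwise independence gives $\mathbb E\|\psi_M-\mathbb E\psi_M\|^2\le\kappa'^2/M$. Hence $\mathbb E\|\psi_M-\psi\|\le2\kappa'/\sqrt M$.

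Next, $\psi_M=(\Lambda\otimes I)\Gamma$, where $\Gamma=\kappa'M^{-1/2}\sum_i|i\rangle|\varphi_{\tau^{(i)}}\rangle$ has norm $\kappa'$. Since $\|P_<\Lambda\|\le\theta$, we get $\|P_<\psi_M\|\le\kappa'/\sqrt M$. The expected error of a load or store is thus at most

$$\eta+\frac{6\kappa'}{\sqrt M}\le\frac\epsilon{16K}+\frac{12\epsilon}{200K}\le\frac\epsilon{8K}.$$

By Lemma 6 and convexity, the total error is at most $\epsilon$. Multiplying the cost $O(\sqrt M\log(1/\eta))$ by $4k_j+1$ gives Eq. (3). The register $\mathsf S_j$ has $\log_2M$ qubits, which gives the stated width.

*Part (b).* Up to local gates, a CNOT gate is $(I+i\sigma_3\otimes\sigma_3)/\sqrt2$. We use the complete list of strings with $w_\tau>0$. Its length $M$ is $2^t$, or $2^{t+1}$ when $g_t$ is a SWAP. We modify the circuit so that $\Lambda$ has no small singular values.

Give fragment $j$ a flag qubit in the state $\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$, with $p=1/(2m)$, and $k_j$ Bell pairs. If the flag is $0$, its $s$th cut gate acts on the intended qubit. If the flag is $1$, that gate acts on one half of the $s$th Bell pair. This only adds controlled swaps to the local unitaries. With probability $(1-p)^m\ge1/2$ all flags are $0$, and the output is then that of the original circuit.

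The flag-$1$ components of the vectors $|a_\tau\rangle$ have squared norm $p$. They are mutually orthogonal, because distinct Pauli strings produce orthogonal Bell states. Therefore $\Lambda^\dagger\Lambda\ge(p/M)I$. With $\theta=\sqrt{p/M}$, Eq. (S1) gives $P_<\psi=0$.

Set $\eta=\epsilon/(32K)$. By Lemma 6, the modified circuit is sampled with error at most $\epsilon/4$. Repeat until all flags are $0$. This takes at most four attempts in expectation, and conditioning increases the error to at most $\epsilon$.

A load or store at stage $t$ costs $O(\sqrt{m2^t}\log(K/\epsilon))$ runs. Summing over $t\le k_j$ gives Eq. (4). The enlarged work register and the storage registers add $O(K)$ qubits. ∎

## 5. Proof of Theorem 3

### 5.1 Conventions for both lower bounds

For isometries $E,Z$ with the same domain and orthogonal ranges, define

$$\mathrm{Sw}(E,Z)=I-(E-Z)(E-Z)^\dagger.$$

This unitary exchanges $E|w\rangle$ and $Z|w\rangle$, and fixes all vectors orthogonal to both ranges. Since $\|E-Z\|=\sqrt2$,

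$$\|\mathrm{Sw}(E,Z)-\mathrm{Sw}(E,Z')\|\le2\sqrt2\,\|Z-Z'\|. \tag{S2}$$

Our hard circuits have fragments A and B. They apply $F_A\otimes F_B$, then the cut gates, then $G_A\otimes G_B$. All four local unitaries are their own inverses.

We give the sampler three extra qubits as a selector. A query is then a single unitary $O$, which applies the selected one of $I,F_A,G_A,F_B,G_B$ to the first $n$ qubits. From now on $S$ includes the selector, so $S\le2n-37k$.

The sampler alternates $T+1$ *steps* with $T$ queries. We purify each step by appending its Kraus index to a record. All estimates hold for each value of the random seed, and are then averaged over it.

### 5.2 The hard circuits

Let $Q=2^k$, $\ell=Q^3$, $L=4k+2$ and $d=n-L$. Write a basis state of a fragment as $|f,r,w;y\rangle$. The first $L$ bits form the *header*: $f$ has two bits, $r$ has $3k$ bits, and $w$ has $k$ bits. The last $d$ bits form the *tag* $y$. The cut gates are CZ gates between the two $w$ registers.

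For each fragment, draw independent uniform keys $\zeta_w\in\{0,1\}^d$, masks $h_{rw}\in\{0,1\}^d$, shifts $z_r\in\{0,1\}^k$ and signs $\varepsilon_{rw}$. Define

$$E|w\rangle=|1,0,w;\zeta_w\rangle,\qquad J_r|w\rangle=\varepsilon_{rw}|2,r,w\oplus z_r;\zeta_w\oplus h_{rw}\rangle,\qquad Z=\ell^{-1/2}\sum_rJ_r.$$

We call the string in $J_r|w\rangle$ a *label of $w$*. Given the shifts, its header determines $r$ and $w$.

Let $F=\mathrm{Sw}(|0\rangle,Q^{-1/2}\sum_wE|w\rangle)$, and let $R$ be the $k$-qubit Hadamard matrix. There are two variants:

- In variant I, $G_A=\mathrm{Sw}(E_A,Z_A)$ and $G_B=\mathrm{Sw}(E_B,Z_BR)$.
- In variant II, $G_A=\mathrm{Sw}(E_A,Z_AR)$ and $G_B=\mathrm{Sw}(E_B,Z_B)$.

After the cut gates, the state is $Q^{-1/2}\sum_{u,v}R_{uv}E_A|u\rangle\otimes E_B|v\rangle$. Since $R$ is symmetric and $R^2=I$, both variants end in

$$Q^{-1/2}\sum_wZ_A|w\rangle\otimes Z_B|w\rangle.$$

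Call an output *valid* if it consists of two labels of the same $w$. The sampler's output must be valid with probability at least $3/4$. Assume for contradiction that $T\le\sqrt Q/200$.

### 5.3 The variants are indistinguishable

**Lemma 7.** *Averaged over the random data, the probability of any event in the sampler's record differs by at most $10^{-3}$ between the variants.*

*Proof.* We use Lindeberg's replacement method. Fix the keys. The $2\ell$ real matrices $J_r$ are then independent and have mean zero. For strings $x,x'$ beginning with $(2,r)$,

$$\mathbb E\,(J_r)_{xw}(J_r)_{x'w'}=2^{-k-d}\delta_{xx'}\delta_{ww'},$$

and all other entries vanish. Since $R$ is orthogonal, $J_rR$ has the same first and second moments. We pass from one variant to the other by $2\ell$ exchanges between $J_r$ and $J_rR$. The sum defining $Z$ remains an isometry throughout.

Consider one exchange, call the matrix $J$, and fix all the others. Put $\nu=\ell^{-1/2}$ and write $E-Z=Y-\nu J$. The affected unitary is

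$$(I-YY^\dagger)+\nu(YJ^\dagger+JY^\dagger)-\nu^2JJ^\dagger.$$

Since $Y^\dagger Y=(2-1/\ell)I$, the three coefficients have norms at most $1$, $3$ and $1$.

The probability of the event contains $2T$ factors of $O$. Expand it as $\sum_i\nu^ip_i(J)$, where $p_i$ is homogeneous of degree $i$. Then $|p_i|$ is at most the coefficient of $x^i$ in $(1+3x+x^2)^{2T}$, which is at most $(6T)^i/i!$.

The terms with $i\le2$ have equal expectations for $J$ and $JR$. Since $6T\nu\le1$, the other terms sum to at most $(6T\nu)^3/4$ in absolute value. All exchanges together therefore change the probability by at most $\ell(6T\nu)^3=216T^3Q^{-3/2}<10^{-3}$. ∎

### 5.4 Counting the memory

Apply Lemma 7 to the event that B's header is completed no later than A's. It follows that at least one of the following has probability at least $0.24$:

- In variant I, the output is valid and B's header is completed no later than A's.
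- In variant II, the output is valid and A's header is completed no later than B's.

The two cases are mirror images, so we treat the first.

Once B's header is complete, it specifies a pair $(r,w)$. Modify all later queries in two ways. In $F_A$, replace the key $\zeta^A_w$ by zero. In $G_B$, replace the mask $h^B_{rw}$ by zero.

By Eq. (S2), these changes have norms at most $4/\sqrt Q$ and $4/\sqrt\ell$. Hence all probabilities change by at most $4T/\sqrt Q\le0.02$. The event above still has probability at least $0.22$, with validity judged by the original data.

We now bound this probability from above. Fix the step in which B's header is completed, the contents of both tapes before that step, and the pair $(r,w)$. Both tapes hold fewer than $L$ bits before that step, so there are at most $(T+1)2^{2L}\ell Q$ choices.

For each choice, the unnormalized memory state before the step is at most the identity. Its contribution is therefore at most $2^S$ times the success probability of the remaining computation started from the maximally mixed state, with the queries modified at the fixed pair $(r,w)$. We bound that success probability in two parts.

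First, this computation does not depend on $h^B_{rw}$. Conditioned on everything else, it writes the correct tag for B with probability at most $2^{-d}$.

Second, it depends on $\zeta=\zeta^A_w$ only through the term

$$-(E_A-Z_A)|w\rangle\langle w|(E_A-Z_A)^\dagger$$

in $G_A$. This term has norm $2$. It is supported on the span of $E_A|w\rangle$ and the labels of $w$, whose projector we call $P_\zeta$. With all other data fixed, the $P_\zeta$ are mutually orthogonal. So are the projectors $\Pi_\zeta$ onto records in which A's output is a label of $w$.

Deleting the term leaves a unitary that is independent of $\zeta$. Let $\psi_t$ and $\psi_{\rm fin}$ be the resulting purified states before query $t$ and at the end. By the hybrid argument [21], the amplitude for writing a label of $w$ is at most

$$\|\Pi_\zeta\psi_{\rm fin}\|+2\sum_t\|P_\zeta\psi_t\|.$$

Its root mean square over $\zeta$ is at most $(2T+1)2^{-d/2}$.

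Combining the two parts, and using $(T+1)(2T+1)^2\le Q^2$, we obtain

$$0.22\le(T+1)2^{2L}\ell Q\cdot2^S\cdot(2T+1)^22^{-2d}\le2^{S-2n+22k+8}\le2^{-7}.$$

This is a contradiction. ∎

## 6. Proof of Theorem 4

A sampler with free classical memory could copy classical keys. We replace them by quantum states, and show that the sampler cannot hold two of these at once.

### 6.1 The hard circuits

Let $q=2^{k/2}$ and $d=n-2k-1$. A fragment has a flag qubit, two index registers of $k/2$ qubits, an answer register of $k$ qubits, and a key register of $d$ qubits.

For $u,v\in\{0,1\}^{k/2}$, let $|\alpha_u\rangle$ and $|\beta_v\rangle$ have independent uniformly random amplitudes $\pm2^{-d/2}$. Let $x_{uv}$ and $y_{uv}$ be independent uniform $k$-bit strings. The unitaries $F_A$ and $F_B$ are of the form $\mathrm{Sw}$, and exchange $|0\rangle$ with

$$q^{-1/2}\sum_u|1,u,0,0\rangle|\alpha_u\rangle\quad\text{and}\quad q^{-1/2}\sum_v|1,0,v,0\rangle|\beta_v\rangle,$$

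respectively. The $k$ CNOT gates copy $u$ to B and $v$ to A.

On indices $(u,v)$, the unitary $G_A$ adds $x_{uv}$ bitwise to the answer if the key is $|\alpha_u\rangle$. It acts as the identity if the key is orthogonal to $|\alpha_u\rangle$. The unitary $G_B$ does the same with $y_{uv}$ and $|\beta_v\rangle$.

An output is *valid* if it shows a pair $(u,v)$ together with $x_{uv}$ and $y_{uv}$. The sampler's output must be valid with probability at least $3/4$. Assume for contradiction that $T\le q^{1/4}/10$.

### 6.2 Decomposition at the first relevant query

Fix $(u,v)$. Let $P_A$ project onto queries to $G_A$ with indices $(u,v)$ and key $|\alpha_u\rangle$. Define $P_B$ likewise with $G_B$ and $|\beta_v\rangle$, and put $P=P_A+P_B$.

Let $\psi_t$ be the purified state before query $t$. Let $\phi_t$ be the same state when $I-P$ is inserted before every earlier query. The vectors $\phi_t$ and $\phi_{\rm fin}$ do not depend on $x_{uv}$ or $y_{uv}$. If $\mathcal U_t$ denotes the evolution from query $t$ onward, then

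$$\psi_{\rm fin}=\phi_{\rm fin}+\sum_t\mathcal U_t(P_A\phi_t+P_B\phi_t). \tag{S3}$$

Put $p_{uv}=\sum_t\|P\phi_t\|^2=1-\|\phi_{\rm fin}\|^2$. In the manner of Ref. [22], we estimate

$$\frac{p_{uv}}2\le1-\mathrm{Re}\langle\psi_{\rm fin}|\phi_{\rm fin}\rangle=\sum_t\mathrm{Re}\langle\psi_t|P|\phi_t\rangle\le\Big(p_{uv}\sum_t\|P\psi_t\|^2\Big)^{1/2}.$$

Thus $p_{uv}\le4\sum_t\|P\psi_t\|^2$. The projectors $P$ of different pairs are orthogonal, so

$$\sum_{u,v}p_{uv}\le4T. \tag{S4}$$

### 6.3 One key leaves no room for the other

Consider $\xi=P_B\phi_t$. Define a modified evolution $\mathcal U'_t$ by two changes. In $F_A$, replace $|\alpha_u\rangle$ by a fixed unit vector. Let $G_A$ act as the identity whenever the first index is $u$. Then $\mathcal U'_t$ depends on neither $\alpha_u$ nor $x_{uv}$.

Let $\xi'_s$ be the state before query $s\ge t$ when $\xi$ evolves in this way. Let $P_\alpha$ project the key register onto $|\alpha_u\rangle$.

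**Lemma 8.** $\ \mathbb E\|P_\alpha\xi'_s\|^2\le e^2(8T+1)\,2^{S-2d}\;\mathbb E\|\xi\|^2.$

*Proof.* Fix all data except the signs of $\alpha_u$. In $\xi$, the key register holds $|\beta_v\rangle$. Hence

$$\xi=\sum_{c,\mu}g_{c\mu}|c\rangle|\beta_v\rangle|\mu\rangle,$$

where $c$ is the record and $\mu$ ranges over the $2^{S-d}$ basis states of the other qubits. Each $O$ and each $I-P$ has degree at most two in the signs. So each $g_{c\mu}$ is a polynomial of degree at most $D=4T$.

Later steps read and extend the record but never alter it. Therefore $\xi'_s=\sum_{c,\mu}g_{c\mu}|c\rangle|\omega_{c\mu}\rangle$, with unit vectors $\omega_{c\mu}$ that are independent of the signs. By the Cauchy–Schwarz inequality,

$$\|P_\alpha\xi'_s\|^2\le2^{S-d}\sum_{c,\mu}|g_{c\mu}|^2\,\|P_\alpha\omega_{c\mu}\|^2. \tag{S5}$$

The last factor is a sum of squares of real linear forms in the signs, and its mean is $2^{-d}$.

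We use the hypercontractive inequality [23, Theorem 9.21]. It states that a real polynomial $g$ of degree at most $D$ in uniform signs satisfies $\|g\|_p\le(p-1)^{D/2}\|g\|_2$ for $p\ge2$. For a real linear form $f$, Hölder's inequality then gives

$$\mathbb E[g^2f^2]\le\|g\|_{2+2/D}^2\,\|f\|_{2D+2}^2\le e^2(2D+1)\,\mathbb E[g^2]\,\mathbb E[f^2].$$

Applying this to the real and imaginary parts in Eq. (S5) proves the lemma. ∎

Since $S\le2d-31k$ and $T\le q^{1/4}/10$, the prefactor in Lemma 8 is at most $1/q$.

### 6.4 Completing the proof

Let $\Pi_{uv}$ project onto records with a valid output for the pair $(u,v)$. The vector $\mathcal U'_t\xi$ is independent of $x_{uv}$, so

$$\|\Pi_{uv}\mathcal U'_t\xi\|_{\mathbb E}\le2^{-k/2}\|\xi\|_{\mathbb E}.$$

By Eq. (S2), the change to $F_A$ has norm at most $6/\sqrt q$. The change to $G_A$ alters the result of query $s$ by at most $2\|P_\alpha\xi'_s\|$. The hybrid argument and Lemma 8 therefore give

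$$\|\Pi_{uv}\mathcal U_t\xi\|_{\mathbb E}\le\Big(2^{-k/2}+\frac{8T}{\sqrt q}\Big)\|\xi\|_{\mathbb E}\le\frac{9T}{\sqrt q}\|\xi\|_{\mathbb E}.$$

By symmetry, the same holds for $\xi=P_A\phi_t$. Also, $\|\Pi_{uv}\phi_{\rm fin}\|_{\mathbb E}\le2^{-k}$, because $\phi_{\rm fin}$ is independent of both answers. Applying the Cauchy–Schwarz inequality to the $2T$ terms of Eq. (S3), we find

$$\|\Pi_{uv}\psi_{\rm fin}\|_{\mathbb E}\le2^{-k}+\frac{9T}{\sqrt q}\sqrt{2T\,\mathbb E\,p_{uv}}.$$

Finally, take the Euclidean norm over the $q^2$ pairs and use Eq. (S4):

$$\sqrt{\Pr[\text{valid}]}\le\frac1q+\frac{9\sqrt8\,T^2}{\sqrt q}\le0.5+0.26<\sqrt{3/4}.$$

This is a contradiction. Hence $T>q^{1/4}/10=2^{k/8}/10$. ∎
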